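# Sharp Consensus Step Sizes for Compressed Decentralized Markovian Stochastic Approximation in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed decentralized stochastic approximation damps its averaging step by a consensus step size $\eta$. For a compressor of quality $\omega$ in the Euclidean norm, a step size proportional to $\omega$ is stable on every undirected network. The C-DLMSA algorithm of Wang and Zheng allows an arbitrary norm, and its analysis uses a much smaller step size, proportional to the spectral gap. We determine the true limit. First, we give an exact criterion for stability in all norms on a given network. Second, we show that the critical step size over undirected networks with $n$ agents and norms of dimension $d$ is
$$(1+o(1))\sqrt{\frac{\pi e}{8}}\;\frac{(1-\omega)^{-1/2}-1}{\min\{\ln\ln n,\ 2\ln\ln d\}}.$$
For the sup norm the factor 2 disappears, and over directed networks and all norms the denominator becomes $2\ln n$. The worst undirected network is asymptotically the hypercube, whereas every ring tolerates $\eta=\omega/16$. Finally, we show that one extra memory vector per agent makes a step size proportional to $\omega$ stable in every norm and on every network, and we give finite-time rates under Markovian noise.

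## 1 Introduction

Stochastic approximation (SA) computes a fixed point of an operator from noisy evaluations. In the decentralized version, $n$ agents, each observing its own Markov chain, solve
$$\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mu_i}[\mathcal H_i(x,\xi)]=x,\qquad x\in\mathbb R^d,\tag{1}$$
by exchanging messages with their neighbors. The operators of reinforcement learning often contract in a non-Euclidean norm. Q-learning, for example, contracts in the sup norm.

[Wang and Zheng, 2024] introduced C-DLMSA for this setting. It combines local updates with the compressed gossip step of [Koloskova *et al.*, 2019]. An unusual feature of their model is that the compressor, like the operators, is contractive in an *arbitrary* norm. Their theorem uses a consensus step size of order $\delta\omega^3/\beta^2$, where $\delta$ is the spectral gap and $\beta\le2$ is the largest eigenvalue of the network Laplacian. In the Euclidean norm, the same gossip step converges for all $\eta\le\omega/4$ on every undirected network [Zhang *et al.*, 2021]. Since $\eta$ sets the speed at which information spreads, we ask:

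*Does a non-Euclidean norm really force a smaller consensus step size, and if so, by exactly how much?*

| Source | Norm | Network | Consensus step size |
|---|---|---|---|
| [Zhang *et al.*, 2021], gossip only | Euclidean | undirected | $\omega/4$ suffices |
| [Wang and Zheng, 2024] | any | undirected | $\Theta(\delta\omega^3/\beta^2)$ suffices |
| Theorem 2(a) | any | undirected | threshold $\sim c_\omega/\min\{\ln\ln n,2\ln\ln d\}$ |
| Theorem 2(b) | sup | undirected | threshold $\sim c_\omega/\min\{\ln\ln n,\ln\ln d\}$ |
| Theorem 2(c) | any | directed | threshold $\sim c_\omega/(2\ln n)$ |
| Theorem 3(ii), with error control | any | directed | $\Theta(\omega)$ suffices |

Table 1: Consensus step sizes. Here $c_\omega=\sqrt{\pi e/8}\,((1-\omega)^{-1/2}-1)$.

### 1.1 Contributions

**An Exact Criterion.** Stability in all norms is decided by the Perron root of an explicit $n\times n$ matrix (Theorem 1). Above the threshold, C-DLMSA can diverge exponentially on a noiseless problem, however small the learning rate is.

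**Sharp Thresholds.** We find the worst-case threshold, with its leading constant, in three settings (Theorem 2). In particular, no step size depending only on $\omega$ works in the sup norm.

**Convergence Guarantees.** The network term in the mean-square error of C-DLMSA improves from $\delta^{-4}\omega^{-6}$ to $\delta^{-2}\omega^{-2}$, up to logarithms. With error control, the step size can be chosen from $\omega$ alone (Theorem 3).

**Technical Challenges in Analysis.** The margin of stability is a factor $(1-\omega)^{-1/2}$, so converting the compressor's guarantee to the Euclidean norm can destroy it. We instead estimate the impulse response of the compression loop, using a central limit theorem at short times and complex analysis at long times. For the lower bounds we build one memoryless compressor, shared by all agents, that realizes the worst response in every round.

### 1.2 Related Work

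**Compressed Gossip.** Besides the works above, [Toghani and Uribe, 2022a; 2022b] study variants with momentum and on directed networks, for Euclidean compressors. [Zhang *et al.*, 2021] also treat $\ell_p$ error bounds, through a different algorithm with a scaling sequence. We know of no earlier result showing that the Euclidean step size range fails in another norm.

**Error Feedback.** Our error-controlled variant uses the EControl encoder of [Gao *et al.*, 2023]. Difference compression and error feedback have been combined for decentralized Euclidean optimization by [Nassif *et al.*, 2024; Alghunaim and Yuan, 2026]. What is new here is that this encoder removes the dependence of $\eta$ on the norm.

**Tools from Control and Analysis.** Perron-root small-gain conditions are classical in $\ell_1$ robust control [Dahleh and Ohta, 1988; Khammash and Pearson, 1993], where the perturbation may have memory. In our construction, extra coordinates replace that memory. Step 1 of Lemma 2 adapts the sector estimates of [Weissler, 1979; Liskevich and Perelmuter, 1995]. Step 2 follows the proof of Pisier's inequality in [Bourgain and Milman, 1987]. The space of low-degree polynomials in Appendix D is modeled on the example of [Bourgain, 1984], in the form given by [Iyer *et al.*, 2020]. Lemma 5 subtracts the filtered noise as in [Wainwright, 2019].

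## 2 Preliminaries

### 2.1 Notation

Let $X=(\mathbb R^d,\|\cdot\|)$, $n\ge2$ and $N=\min\{n,d\}$. For a random $x=(x_1,\dots,x_n)\in X^n$, put
$$[\![x]\!]=\Big(\frac1n\sum_i\mathbb E\|x_i\|^2\Big)^{1/2}.$$
A single vector is identified with $n$ copies of itself. A real $n\times n$ matrix $D$ acts on $X^n$, with operator norm $\|D\|_X$ for $[\![\cdot]\!]$. Its spectral norm is $\|D\|_2$, and $|D|$ is its entrywise absolute value. We write $J=\mathbf 1\mathbf 1^\top/n$. The letters $c,C$ denote positive absolute constants.

Let $\kappa$ be the least constant such that $\mathbb E\|\sum_k m_k\|^2\le\kappa\sum_k\mathbb E\|m_k\|^2$ for all $X$-valued martingale differences. It is standard that $1\le\kappa\le d$, and that $\kappa\le C\ln(2d)$ for the sup norm.

### 2.2 Assumptions

We use the model of [Wang and Zheng, 2024], except that we also allow directed networks.

**Assumption 1.** *Each mean operator $\mathcal H_i(x)=\mathbb E_{\mu_i}\mathcal H_i(x,\xi)$ is a $\rho$-contraction of $X$, with $\rho<1$. Each $\mathcal H_i(\cdot,\xi)$ is $A_1$-Lipschitz, and $\|\mathcal H_i(0,\xi)\|\le B_1$.*

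**Assumption 2.** *Let $\mathcal F_k$ be the history before iteration $k$. The additive noise satisfies $\mathbb E[w_{k,i}\mid\mathcal F_k]=0$ and $\|w_{k,i}\|\le A_2\|x_{k,i}\|+B_2$. Given $\mathcal F_k$, the law of $\xi_{k+s,i}$ is within total variation distance $\zeta\sigma^s$ of $\mu_i$, where $\sigma<1$.*

**Assumption 3.** *The weight matrix $M$ is nonnegative and doubly stochastic, and $\delta=1-\|M-J\|_2>0$.*

**Assumption 4.** *$\mathcal Q$ is an $\omega$-compressor: $\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$, where $0<\omega<1$ and each call uses fresh randomness.*

A network is *undirected* if $M$ is symmetric. *Directed* means that no symmetry is assumed. Let $x_*$ solve (1), and let $\tau\ge1$ be the least integer with $\zeta\sigma^\tau\le\alpha$, where $\alpha$ is the learning rate. Put
$$A=1+A_1+A_2,\quad B=B_1+B_2,\quad q=\sqrt{1-\omega},\quad L=I-M,\quad W=I-\eta L.$$

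## 3 C-DLMSA and Its Error-Controlled Variant

Iterations are indexed by $k$ and communication rounds by $t$. The compressor acts on each agent's vector separately.

**Algorithm 1.** Choose $\alpha,\eta\in(0,1]$, $K\ge1$ and $\theta\in\{0,\eta\}$. Start from $x_0=\hat x_0=h_0=0$. For $t=1,2,\dots$:

1. Starting from $x_{(t-1)K}$, each agent makes $K$ updates $x_i\leftarrow x_i+\alpha(\mathcal H_i(x_i,\xi_{k,i})-x_i+w_{k,i})$. Call the result $y_t$.
2. Set $r_t=y_t-\hat x_{t-1}+\theta h_{t-1}$. Agent $i$ sends $\mathcal Q(r_{t,i})$.
3. Set $\hat x_t=\hat x_{t-1}+\mathcal Q(r_t)$, $\;e_t=y_t-\hat x_t$ and $h_t=h_{t-1}+e_t$.
4. Set $x_{tK}=y_t-\eta L\hat x_t$.

The choice $\theta=0$ is C-DLMSA. The choice $\theta=\eta$ is the error-controlled variant, which also sends one compressed vector per round.

**Definition 1.** The step size $\eta$ is *safe* for $(M,X,\omega)$ if the following holds for every $K$ and every problem satisfying Assumptions 1 and 2. There is $\alpha_0>0$ such that C-DLMSA has $\sup_k[\![x_k]\!]<\infty$ for all $\alpha\le\alpha_0$ and all $\omega$-compressors.

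## 4 Main Results

All proofs for this section are in the appendices.

### 4.1 The Critical Consensus Step Size

Define
$$G_0=I+\eta L,\qquad G_s=-\eta^2L^2W^{s-1}\quad(s\ge1).$$
The matrix $G_s$ carries a compression error into the compressor's input $s+1$ rounds later. Let $g(\eta)$ be the Perron root of $\mathcal G=\sum_{s\ge0}|G_s|$.

**Theorem 1.** *On every network, $g$ is strictly increasing on $(0,1]$.*

*(i) If $q\,g(\eta)<1$, then $\eta$ is safe in every finite-dimensional normed space.*

*(ii) If $q\,g(\eta)>1$, then $\eta$ is unsafe in $\ell_\infty^d$ for some $d$. More precisely, there is a noiseless problem on which, for every $K$ and all sufficiently small $\alpha$, some deterministic $\omega$-compressor gives $\limsup_k\|x_{k,i}\|^{1/k}>1$ for every agent $i$.*

For a class of pairs $(M,X)$, let $\eta_*$ be the infimum of the step sizes that are unsafe for some pair in the class.

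**Theorem 2.** *Fix $\omega\in(0,1)$, and consider networks with at most $n$ agents in one of these classes:*

*(a) undirected networks and all norms of dimension at most $d$, with $\Lambda=\min\{\ln\ln n,\,2\ln\ln d\}$;*

*(b) undirected networks and sup norms of dimension at most $d$, with $\Lambda=\min\{\ln\ln n,\,\ln\ln d\}$;*

*(c) directed networks and all finite-dimensional norms, with $\Lambda=2\ln n$.*

*Then, as $\Lambda\to\infty$,*
$$\eta_*=(1+o(1))\sqrt{\frac{\pi e}{8}}\;\frac{(1-\omega)^{-1/2}-1}{\Lambda}.\tag{2}$$
*Hypercubes attain (2) in cases (a) and (b), and directed rings attain it in case (c).*

**Proposition 1.** *On the undirected ring with weights $1/3$, every $\eta\le\omega/16$ is safe in every norm.*

**Remark 1 (Origin of the formula):** The intuition is as follows. While a random walk on the network has a drift, the rows of $L^2e^{-tL}$ can have $\ell_1$ norm about $c_0/t$, where
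$$c_0=\mathbb E|Z^2-1|=\sqrt{8/(\pi e)},\qquad Z\sim\mathcal N(0,1).$$
The drift can last for time about $\ln n$ on an undirected network, and about $n^2$ on a directed one. A $d$-dimensional norm can detect it for time about $\ln^2d$, and the sup norm for time about $\ln d$. Integrating $c_0/t$ gives $c_0\Lambda$.

**Remark 2 (Role of the spectral gap):** The ring has $\delta=\Theta(n^{-2})$ and the hypercube has $\delta=\Theta(1/\ln n)$. Yet only the hypercube forces $\eta\to0$. On the ring, the step size of [Wang and Zheng, 2024] is $\Theta(\omega^3/n^2)$, although $\omega/16$ is safe.

**Remark 3 (Scope of the lower bounds):** The divergent compressor is adversarial and depends on $\alpha$ and $K$. It limits what can be proved under Assumption 4. We do not claim that a standard quantizer diverges at this threshold.

### 4.2 Finite-Time Convergence Rates

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and that either*

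*(i) $\theta=0$, the network is undirected, and $\eta\le c\,\omega/\ln\ln(16N)$; or*

*(ii) $\theta=\eta\le c\,\omega$, on any network.*

*Put*
$$\Psi=\frac{C}{1-\rho}\left(\sqrt{\kappa\alpha\tau}+\alpha A\Big(\tau+\frac{K\ln(4N)}{\eta\delta}\Big)\right).$$
*If $A\Psi\le1/2$, then for all $k\ge0$,*
$$[\![x_k-x_*]\!]\le e^{-(1-\rho)\alpha k}\|x_*\|+4\Psi\,(A\|x_*\|+B).\tag{3}$$

**Remark 4 (Comparison with the known rate):** The network term in the squared error bound of [Wang and Zheng, 2024] is $\alpha^2K^2/(\delta^4\omega^6)$. At the largest allowed $\eta$, case (ii) gives $\alpha^2K^2\ln^2(4N)/(\delta^2\omega^2)$. Case (i) gives the same with an extra factor $(\ln\ln(16N))^2$. The bound (3) concerns the agents' last iterates. We do not claim that this rate is optimal among all algorithms.

## 5 Application to Multi-Task Reinforcement Learning

For tabular Q-learning, $X=\ell_\infty^d$ with $d=|\mathcal S||\mathcal A|$. [Wang and Zheng, 2024, Proposition 1] verify the operator and noise assumptions for a behavior policy with full support that induces irreducible aperiodic chains.

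The divergent problem of Appendix C is an instance of synchronous Q-learning. It has $d$ absorbing states, one action and discount $\rho$, and the agents' rewards differ in one state. So Theorem 2(b) is also the threshold for synchronous multi-task Q-learning.

Top-$m$ sparsification with $m<d$ violates Assumption 4 in the sup norm, as the all-ones vector shows. The freedom to choose the norm covers it nevertheless.

**Corollary 1.** *In the sup norm, Theorem 3 holds for top-$m$ sparsification with $\omega=m/(2d)$. For fixed $\rho,A,B,\zeta,\sigma$, accuracy $[\![x_k-x_*]\!]\le\epsilon$ takes $\widetilde{\mathcal O}(\epsilon^{-2}+Kd/(m\delta\epsilon))$ iterations.*

*Proof.* Let $\|x\|'=\|x\|_\infty+\|x\|_1/d$, and let $a_1\ge\dots\ge a_d$ be the moduli of the entries of $x$. Removing the top $m$ entries lowers $\|x\|'$ by at least
$$a_1-a_{m+1}+\tfrac md\,a_{m+1}\ge\tfrac md\,a_1\ge\tfrac m{2d}\|x\|'.$$
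So Assumption 4 holds in $\|\cdot\|'$. Apply Lemma 4 in this norm and Lemma 5 in the sup norm. The two norms differ by a factor of at most 2. Finally, take the largest allowed $\eta$ and $\alpha=\widetilde\Theta(\min\{\epsilon^2,\epsilon\omega\delta/K\})$. ∎

## 6 Conclusion

A non-Euclidean norm does force a smaller consensus step size in C-DLMSA. In the worst case the loss is doubly logarithmic on undirected networks and logarithmic on directed ones, with the constant in (2). Error control removes it. Thresholds for specific quantizers and for time-varying networks remain to be studied.

## Appendix A: Estimates for the Impulse Response

A doubly stochastic matrix has $\|D\|_X\le1$, by Jensen's inequality. Every real matrix satisfies
$$\|D\|_X\le\sqrt N\,\|D\|_2,\qquad \|D\|_X\le\big\||D|\big\|_2\le\|D\|_{\ell_\infty^n}.\tag{4}$$
The first bound is John's theorem, applied to the span of $x_1,\dots,x_n$. The second is the triangle inequality. For the third, test $D$ on $x_j=(v_j\operatorname{sgn}D_{ij})_{i\le n}$ with $v\ge0$.

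We also have $\|W^s-J\|_2\le(1-\eta\delta)^s$. Since $LJ=0$, the matrices $L^jW^s$ with $j\ge1$ decay geometrically in $s$.

**Lemma 1 (short times).** *For any doubly stochastic $M$ and $0<\eta<1$,*
$$\|L^jW^s\|_X\le\binom{s+j}{j}^{-1/2}(\eta(1-\eta))^{-j/2}.\tag{5}$$
*Moreover, for each $\epsilon>0$ there is $t_\epsilon\ge1$, depending only on $\epsilon$, such that*
$$\|L^2W^s\|_X\le\frac{c_0+\epsilon}{(1-\eta)\,\eta s}\qquad\text{if }\eta\le\tfrac14\text{ and }\eta s\ge t_\epsilon.$$

*Proof.* Put $S=s+j$. Let $b_1,\dots,b_S$ be independent Bernoulli$(\eta)$ variables, and let $\chi_l=(b_l-\eta)/(\eta(1-\eta))$. Then $\mathbb E M^{b_l}=W$ and $\mathbb E[\chi_lM^{b_l}]=-L$. If $P_j$ is the $j$th elementary symmetric polynomial of the $\chi_l$, independence gives
$$\mathbb E\big[P_jM^{b_1+\dots+b_S}\big]=\binom Sj(-L)^jW^s.$$
Hence $\|L^jW^s\|_X\le\mathbb E|P_j|/\binom Sj$. Since $\mathbb EP_j^2=\binom Sj(\eta(1-\eta))^{-j}$, this proves (5).

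For $j=2$, put $v=S\eta(1-\eta)$, $Z_S=v^{-1/2}\sum_l(b_l-\eta)$ and $V_S=v^{-1}\sum_l(b_l-\eta)^2$. Then
$$\frac{\mathbb E|P_2|}{\binom S2}=\frac{\mathbb E|Z_S^2-V_S|}{(s+1)\eta(1-\eta)}.$$
We have $\mathbb EV_S=1$, $\operatorname{Var}V_S\le1/v$ and $\mathbb EZ_S^4\le3+1/v$. By the central limit theorem and uniform integrability, the numerator tends to $c_0$ along any sequence with $v\to\infty$. ∎

In the three cases of Theorem 2, respectively, put
$$\ell=3+\min\{\ln n,\ln^2d\},\qquad \ell=3+\min\{\ln n,\ln d\},\qquad \ell=3+n^2\ln^2n.$$
In each case $\ln\ell\sim\Lambda$.

**Lemma 2 (long times).** *For $\eta\le1/4$ and $s\ge1$, we have $\|L^2W^s\|_X\le C\ell/(\eta s)^2$.*

*Proof.* Fix a unit vector $x\in X^n$ and a functional $y$ of norm one. The real polynomial $f(z)=\langle y,(I-zL)^{s+2}x\rangle$ satisfies
$$f''(\eta)=(s+2)(s+1)\langle y,L^2W^sx\rangle.$$
So it suffices to bound $f''(\eta)$.

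*Step 1: $M$ symmetric and $X=\ell_\infty^d$.* Let $p=3+\ln d$, and let $\Phi(a)=\|a\|_p^2$ on $\mathbb C^d$. Its gradient is Lipschitz, and its real Hessian is homogeneous of degree zero. At $\|a\|_p=1$, differentiation gives
$$\Phi''(a)[b,b]=2\,\mathbb E|U|^2+2(p-2)\operatorname{Var}(\operatorname{Re}U),$$
where $U=b_j/a_j$ with probability $|a_j|^p$. Thus $\Phi''[\mathrm ib,\mathrm ib]\le p\,\Phi''[b,b]$. By Cauchy–Schwarz, $|\Phi''[b,\mathrm ib]|\le\sqrt p\,\Phi''[b,b]$.

Suppose that $\sqrt p\,|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$, and put $b_t=e^{-t\lambda}b$. Then
$$\frac{d}{dt}\big[\Phi(a+b_t)+\Phi(a-b_t)\big]=-\int_{-1}^1\Phi''(a+ub_t)[b_t,\lambda b_t]\,du\le0.\tag{6}$$
Now let $|z-\eta|\le\eta/(8\sqrt p)$ and $\lambda(z)=-\ln(1-2z)$. We have $\lambda(\eta)\ge2\eta$, and $|\lambda'|\le8$ on this disc. So $\operatorname{Re}\lambda\ge\eta$ and $|\operatorname{Im}\lambda|\le\eta/\sqrt p$.

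Integrating (6) over $[0,1]$, with $a=(x_i+x_j)/2$ and $b=(x_i-x_j)/2$, gives
$$\Phi((1-z)x_i+zx_j)+\Phi(zx_i+(1-z)x_j)\le\Phi(x_i)+\Phi(x_j).$$
By convexity and the symmetry of $M$,
$$\sum_i\Phi\big(((I-zL)x)_i\big)\le\sum_{i,j}M_{ij}\Phi((1-z)x_i+zx_j)\le\sum_i\Phi(x_i).$$
This holds for all complex $x$, so it can be iterated. Since $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$, we get $|f|\le2e$ on the disc. Cauchy's estimate gives $|f''(\eta)|\le C(3+\ln d)/\eta^2$.

By (4), the resulting bound on $\|L^2W^s\|_{\ell_\infty^n}$ also bounds $\|L^2W^s\|_X$ for every $X$. This proves case (b) and the $\ln n$ half of case (a).

*Step 2: general $X$.* Suppose that $\|I-zL\|_2\le1$ for $|z-\eta|\le R$, where $R\le\eta$. Applying (4) to real and imaginary parts gives $|f|\le2\sqrt N$ on this disc. Also $|f|\le1$ on $[0,1]$, where $I-zL$ is doubly stochastic.

Let $P$ be the Taylor polynomial of $f$ at $\eta$ of degree $k=\lceil\log_2N\rceil+2$. On $[\eta-R/2,\eta+R/2]$, Cauchy's estimates give $|f-P|\le2\sqrt N\,2^{-k}\le1$. Hence $u\mapsto P(\eta+\frac R2\sin u)$ is a trigonometric polynomial of degree at most $k$ bounded by 2. By Bernstein's inequality, its second derivative is bounded by $2k^2$. At $u=0$ this reads
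$$|f''(\eta)|\le8k^2/R^2.$$

For symmetric $M$, the spectrum of $L$ lies in $[0,2]$, so $R=\eta$ works. This completes case (a).

In case (c), $M$ is a convex combination of permutation matrices $\Pi$, by Birkhoff's theorem. Each $\Pi$ is normal. A nonzero eigenvalue $\nu$ of $I-\Pi$ satisfies $|\nu|\ge2\sin(\pi/n)\ge4/n$ and $|1-\eta\nu|^2=1-\eta(1-\eta)|\nu|^2$. Therefore
$$|1-z\nu|\le1-\eta|\nu|^2/4+|z-\eta||\nu|\le1\qquad\text{for }|z-\eta|\le\eta/n.$$
So $R=\eta/n$ works. ∎

Put $\gamma_X=\sum_{s\ge0}\|G_s\|_X$. To bound it, use $\|L^2W^s\|_X\le4$ for $\eta s<t_\epsilon$, Lemma 1 for $t_\epsilon\le\eta s\le\ell$, and Lemma 2 for $\eta s>\ell$. For $\eta\le1/4$ this gives
$$\gamma_X\le1+\eta\Big(\frac{c_0+\epsilon}{1-\eta}\ln\ell+C_\epsilon\Big).\tag{7}$$

**Lemma 3 (monotonicity).** *For any seminorm $\mathsf p$ on matrices, $\eta\sum_{s\ge0}\mathsf p(L^2W^s)$ is nondecreasing in $\eta\in(0,1]$ and is at least $\int_0^\infty\mathsf p(L^2e^{-tL})\,dt$.*

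*Proof.* For $0<a\le1$,
$$(I-a\eta L)^j=\sum_s\mathbb P(\mathrm{Bin}(j,a)=s)\,W^s,\qquad e^{-tL}=\sum_s\mathbb P(\mathrm{Poi}(t/\eta)=s)\,W^s.$$
For fixed $s$, the first weights sum over $j$ to $1/a$, and the second integrate over $t$ to $\eta$. Multiply by $L^2$ and use the triangle inequality. ∎

Since $\mathcal G=I+\eta\big(|L|+\eta\sum_s|L^2W^s|\big)$, Lemma 3 applied to each entry shows that $g$ is strictly increasing.

## Appendix B: Stability and Convergence

Let $u_t=y_t-x_{(t-1)K}$ be the local progress in round $t$. Call $\Gamma\ge1$ a *tracking constant* if, for every $\omega$-compressor, all adapted square-integrable inputs $u_t$, and every $T$,
$$\max_{t\le T}[\![(I-J)x_{tK}]\!]\le\Gamma\max_{t\le T}[\![u_t]\!].$$

**Lemma 4.** *If $\theta=0$ and either $q\gamma_X<1$ or $q\,g(\eta)<1$, then a finite tracking constant exists. In both cases of Theorem 3, one may take $\Gamma=C\ln(4N)/(\eta\delta)$.*

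*Proof.* All variables vanish for $t\le0$. Put
$$U=\max_{t\le T}[\![u_t]\!],\qquad S_0=\sum_{s\ge0}\|W^s-J\|_X,\qquad S_1=\eta\sum_{s\ge0}\|LW^s\|_X.$$
Step 4 of the algorithm reads $x_{tK}=Wy_t+\eta Le_t$. Unrolling it gives
$$x_{tK}=\sum_{s\ge0}W^s(Wu_{t-s}+\eta Le_{t-s}),\tag{8}$$
$$y_{t+1}-y_t=\eta Le_t-\eta^2\sum_{s\ge0}L^2W^se_{t-1-s}+f_t.\tag{9}$$
Here $f_t=u_{t+1}-\eta\sum_sLW^su_{t-s}$, so $[\![f_t]\!]\le(1+S_1)U$ for $t<T$.

Let $\tilde e_t=r_t-\mathcal Q(r_t)$ and $E=\max_{t\le T}[\![\tilde e_t]\!]<\infty$. Steps 2 and 3 give
$$e_t=\tilde e_t-\theta h_{t-1},\qquad h_t=(1-\theta)h_{t-1}+\tilde e_t,\qquad r_{t+1}=y_{t+1}-y_t+\tilde e_t+\theta e_t.$$
We show that $[\![r_{t+1}]\!]\le\gamma E+(1+S_1)U$ for $t<T$, with a suitable $\gamma$.

If $\theta=0$, then $r_{t+1}=\sum_sG_se_{t-s}+f_t$, so $\gamma=\gamma_X$ works.

If $\theta=\eta\le1/4$, then $[\![h_t]\!]\le E/\eta$ and $[\![e_t]\!]\le2E$. Since $e_t=h_t-h_{t-1}$, summation by parts gives
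$$\sum_sL^2W^se_{t-1-s}=L^2h_{t-1}-\eta\sum_sL^3W^sh_{t-2-s}.$$
By (5),
$$\eta\sum_s\|L^3W^s\|_X\le\eta\sum_s\min\{8,\,C(\eta(s+1))^{-3/2}\}\le C.$$
So $\gamma=1+C\eta$ works, in every norm and on every network.

Assumption 4 now gives $E\le q\gamma E+(1+S_1)U$. If $q\gamma<1$, then (8) yields the tracking constant
$$\Gamma=S_0+\frac{2S_1(1+S_1)}{1-q\gamma}.\tag{10}$$

If instead $\theta=0$ and $q\,g(\eta)<1$, let $v>0$ be the Perron vector of $\mathcal G$. This matrix is irreducible because $M$ is. Repeat the argument in the equivalent norm $\max_i(\mathbb E\|x_i\|^2)^{1/2}/v_i$. By Minkowski's inequality, $\gamma=g(\eta)$ works in this norm.

Finally, consider the cases of Theorem 3. For small $c$ we have $\gamma\le1+\omega/4$, using (7) with $\epsilon=1$ in case (i). Hence $1-q\gamma\ge\omega/4$.

Put $\Delta=\ln(4N)/\delta$ and $S=\lceil\Delta/\eta\rceil$. By (4), $\|W^S-J\|_X\le1/2$. Multiplication by $W^S-J$ shifts the index in $S_0$ and $S_1$ by $S$, so each sum is at most twice the sum of its first $S$ terms. Thus $S_0\le C\Delta/\eta$, and (5) gives $S_1\le C\sqrt\Delta$. Insert these bounds in (10) and use $\eta\le\omega$. ∎

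**Lemma 5.** *Let $\Gamma$ be a tracking constant, and put $\Psi=\frac C{1-\rho}\big(\sqrt{\kappa\alpha\tau}+\alpha A(\tau+K\Gamma)\big)$. If $A\Psi\le1/2$, then (3) holds.*

*Proof.* The hypothesis implies $\alpha\tau\le1$. Fix $T$, put $V=A\max_{k\le T}[\![x_k]\!]+B<\infty$, and consider $k\le T$. Bars denote averages over agents. Let $\mathcal H=\frac1n\sum_i\mathcal H_i$, and set $\bar x_j=0$ for $j<0$.

Each local step has size at most $\alpha V$ in $[\![\cdot]\!]$, and communication preserves the average. Hence
$$[\![x_k-\bar x_k]\!]\le(\Gamma+2)\alpha KV,\qquad[\![\bar x_k-\bar x_{k-\tau}]\!]\le\alpha\tau V.\tag{11}$$
Let $F_k=\frac1n\sum_i\mathcal H_i(\bar x_{k-\tau},\xi_{k,i})$. Put $F_k'=\mathbb E[F_k\mid\mathcal F_{k-\tau}]$ for $k\ge\tau$, and $F'_k=\mathcal H(0)$ otherwise. With $m_k=F_k-F_k'$,
$$\bar x_{k+1}=(1-\alpha)\bar x_k+\alpha\big(\mathcal H(\bar x_k)+m_k+\bar w_k+b_k\big),$$
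where
$$b_k=\Big[\tfrac1n\sum_i\mathcal H_i(x_{k,i},\xi_{k,i})-F_k\Big]+\big[F_k'-\mathcal H(\bar x_{k-\tau})\big]+\big[\mathcal H(\bar x_{k-\tau})-\mathcal H(\bar x_k)\big].$$
The middle bracket has size at most $2\alpha V$, by mixing. The other two are controlled by (11). So $[\![b_k]\!]\le C\alpha A(\tau+K\Gamma)V$.

Let $z_k=\alpha\sum_{j<k}(1-\alpha)^{k-1-j}(m_j+\bar w_j)$. The squared weights in this sum add up to at most $\alpha$. The $\bar w_j$ are martingale differences, and so are the $m_j$ with $j\ge\tau$ along each residue class modulo $\tau+1$. The definition of $\kappa$ and Cauchy–Schwarz over the classes give
$$[\![z_k]\!]\le2V\sqrt{\kappa(\tau+1)\alpha}+V\sqrt{\kappa\alpha}+2\alpha\tau V\le CV\sqrt{\kappa\alpha\tau}.$$
The difference $a_k=\bar x_k-x_*-z_k$ satisfies
$$\|a_{k+1}\|\le(1-(1-\rho)\alpha)\|a_k\|+\alpha(\|z_k\|+\|b_k\|).$$
Iterating and using (11), we obtain $[\![x_k-x_*]\!]\le e^{-(1-\rho)\alpha k}\|x_*\|+\Psi V$. In particular $V\le2A\|x_*\|+A\Psi V+B$. So $V\le4(A\|x_*\|+B)$ for every $T$. ∎

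**Proof of Theorems 3 and 1(i).** Theorem 3 follows from Lemmas 4 and 5. Since $\alpha\tau\to0$ as $\alpha\to0$, Lemma 5 also shows that a finite tracking constant implies safety. With Lemma 4, this proves Theorem 1(i). ∎

**Proof of "$\ge$" in (2).** Fix $\epsilon'>0$, and let $\eta\le(1-\epsilon')(q^{-1}-1)/(c_0\Lambda)$. For small $\epsilon$ and large $\Lambda$, (7) gives $\gamma_X<1/q$ throughout the class. So $\eta$ is safe. ∎

**Proof of Proposition 1.** Let $\Pi$ be the cyclic shift, and choose $a\in(0,1/2)$ with $a(1-a)=\eta/3$. Then
$$L=\tfrac13(I-\Pi)(I-\Pi^{-1}),\qquad W=\big(I-a(I-\Pi)\big)\big(I-a(I-\Pi^{-1})\big).$$
Applying (5) to $\Pi$ and to $\Pi^{-1}$ gives $\|L^2W^s\|_X\le2/(\eta(s+1))^2$. Therefore
$$\gamma_X\le1+2\eta+\eta\int_0^\infty\min\{4,2t^{-2}\}\,dt\le1+8\eta.$$
For $\eta\le\omega/16$, we get $q\gamma_X\le(1-\omega/2)(1+\omega/2)<1$. ∎

## Appendix C: A Compressor That Causes Divergence

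**Lemma 6.** *Let $Y$ be a finite-dimensional normed space, and let $v\in(0,\infty)^n$. Suppose that a $P$-periodic sequence $(\psi_s)_{s\in\mathbb Z}$ in $Y^n$ satisfies*
$$\|\psi_{s,i}\|\le v_i<q\,\Big\|\sum_{j\ge0}(G_j\psi_j)_i\Big\|\qquad\text{for all }s,i.\tag{12}$$
*Then the divergence in Theorem 1(ii) occurs in $X=Y^P\times\mathbb R$, normed by the maximum over the factors.*

*Proof.* We call the copies of $Y$ *blocks*, indexed by $\mathbb Z/P\mathbb Z$, and the last coordinate the *tag*. Take $\mathcal H_i(x,\xi)=\rho x+(1-\rho)b_i$ with no noise, where $b_i$ has zero blocks and tag $i$. With $a=1-(1-(1-\rho)\alpha)^K$, C-DLMSA becomes
$$y_{t+1}=(1-a)(Wy_t+\eta Le_t)+ab,\qquad r_{t+1}=e_t+y_{t+1}-y_t.$$
We first prescribe the errors $e_t$, and then find a compressor that produces them. Once the errors are prescribed, the blocks and the tag evolve separately.

*The blocks.* Here $r_{t+1}=\sum_{s<t}G_s^ae_{t-s}$, where
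$$G_0^a=I+F_0,\qquad G_s^a=F_s-F_{s-1},\qquad F_s=(1-a)^{s+1}\eta LW^s.$$
These matrices decay geometrically, uniformly in $a$, and tend to $G_s$ as $a\to0$. By (12) and dominated convergence, there are $a_0>0$, $\lambda>1$ and $t_0\ge1$ such that
$$q\,\Big\|\sum_{s<t}\lambda^{-s}(G^a_s\psi_s)_i\Big\|\ge\lambda v_i\qquad\text{for all }i,\ a\le a_0,\ t\ge t_0.$$
Fix $a\in(0,a_0]$. For $t\ge1$, let block $p$ of $e_t$ be $\epsilon\lambda^t\psi_{p-t}$, with $\epsilon>0$ chosen below. Every block of $e_{t,i}$ has norm at most $\epsilon\lambda^tv_i$. Block $t$ of $r_{t+1}$ equals $\epsilon\lambda^t\sum_{s<t}\lambda^{-s}G_s^a\psi_s$. So
$$q\,\|\text{block }t\text{ of }r_{t+1,i}\|\ge\epsilon\lambda^{t+1}v_i\qquad(t\ge t_0).\tag{13}$$

*The tag.* Denote tags by primes. We choose $|e'_{t,i}|\le q|r'_{t,i}|$ inductively, so that all the numbers $r'_{t,i}$ are nonzero and pairwise distinct. Initially $r'_{1,i}=ai$. At step $t$, the allowed vectors $e'_t$ fill a box with nonempty interior, and $r'_{t+1}$ is $G_0^ae'_t$ plus a vector already fixed. The matrix $G_0^a$ is invertible, because the eigenvalues of $L$ have nonnegative real part. So we need only avoid finitely many hyperplanes.

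*The compressor.* Choose $\epsilon$ so that $\epsilon\lambda^tv_i\le q|r'_{t,i}|$ for all $i$ and $1\le t\le t_0$. Together with (13), this gives $\|e_{t,i}\|\le q\|r_{t,i}\|$ for all $t$ and $i$.

The vectors $r_{t,i}$ are distinct. We may therefore define $\mathcal Q(r_{t,i})=r_{t,i}-e_{t,i}$, and $\mathcal Q(x)=x$ elsewhere. This is a deterministic $\omega$-compressor, and by induction it produces the prescribed trajectory. For $t\ge t_0$, (13) gives
$$(1-a)\|x_{tK,i}-x_{(t-1)K,i}\|=\|r_{t+1,i}-e_{t,i}\|\ge\epsilon\lambda^tv_i(\lambda/q-1).$$
So every agent diverges exponentially. ∎

**Proof of Theorem 1(ii).** Let $v$ be the Perron vector of $\mathcal G$, and let $Y=\ell_\infty^n$. For $0\le s<P$, put $\psi_{s,j}=(v_j\operatorname{sgn}(G_s)_{ij})_{i\le n}$, and extend periodically. Coordinate $i$ of $\sum_s(G_s\psi_s)_i$ is at least
$$g(\eta)v_i-2\sum_{s\ge P}(|G_s|v)_i.$$
So (12) holds for large $P$, and Lemma 6 applies with $X=\ell_\infty^{nP+1}$. ∎

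## Appendix D: Extremal Networks

It remains to prove "$\le$" in (2). For $\varphi\in C_c^\infty(\mathbb R)$, integration by parts gives $\mathbb E\varphi''(Z)=\mathbb E[(Z^2-1)\varphi(Z)]$. Hence
$$\sup\{\mathbb E\varphi''(Z):\varphi\in C_c^\infty,\ |\varphi|\le1\}=c_0.\tag{14}$$
Fix such a $\varphi$, and put $f_\nu(x)=\varphi((x-\nu)/\sqrt\nu)$. With $\nabla$ the forward difference, Taylor's theorem gives, uniformly in $x$,
$$\nabla^2f_\nu(x)=\nu^{-1}\varphi''\big((x-\nu)/\sqrt\nu\big)+O(\nu^{-3/2}).\tag{15}$$

### D.1 The Hypercube: Cases (a) and (b)

On $\{0,1\}^m$, give weight $1/(m+1)$ to each vertex itself and to each of its neighbors. Then $\delta=2/(m+1)$. Under row $0$ of $e^{-tL}$, the Hamming weight $|j|$ has law $\mathrm{Bin}(m,p_t)$, where $p_t=(1-e^{-2t/(m+1)})/2$. Differentiating twice in $t$ gives, for any $f$,
$$\sum_j(L^2e^{-tL})_{0j}f(|j|)=m(m-1)\dot p_t^2\,\mathbb E\nabla^2f(\mathrm{Bin}(m-2,p_t))+m\ddot p_t\,\mathbb E\nabla f(\mathrm{Bin}(m-1,p_t)).$$
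Let $\ln m\le t\le m/\ln m$ and $\nu=mp_t$. Uniformly in this range, $\nu\sim t$, $p_t\to0$, $m\dot p_t\to1$ and $m|\ddot p_t|\le2/m=o(1/t)$. By (15) and the central limit theorem,
$$\sum_j(L^2e^{-tL})_{0j}f_\nu(|j|)=\frac{\mathbb E\varphi''(Z)+o(1)}t,\tag{16}$$
again uniformly.

*Lowering the degree.* The function $u\mapsto f_\nu(m\sin^2(u/2))$ is even and $2\pi$-periodic. With $x=m\sin^2(u/2)$, we have $|dx/du|\le\sqrt{mx}$. For large $m$, the support of $f_\nu$ lies in $x\le2\nu$. So the function has Lipschitz constant at most $\sqrt{2m}\,\|\varphi'\|_\infty$.

Jackson's theorem states that a $2\pi$-periodic function with Lipschitz constant $R$ is uniformly within $CR/k$ of a trigonometric polynomial of degree at most $k$. Take $k=\lceil\sqrt m\ln m\rceil$. After symmetrization, the approximant is a polynomial in $\cos u=1-2x/m$. After rescaling, we obtain a polynomial in $x$ of degree at most $k$ that is bounded by 1 on $[0,m]$ and is within $o(1)$ of $f_\nu$ there.

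Letting $\eta\to0$ with $\eta s\to t$ in (5) gives $\|L^2e^{-tL}\|_X\le\sqrt2/t$ for every $X$. All rows of $|L^2e^{-tL}|$ have the same sum, so by (4) this sum is at most $\sqrt2/t$. Therefore (16) remains true with the polynomial in place of $f_\nu$.

Define the seminorm
$$\mathsf p(D)=\max\Big\{\sum_jD_{0j}F(|j|):\ \deg F\le k,\ |F|\le1\text{ on }[0,m]\Big\}.$$
Integrate (16) over $\ln m\le t\le m/\ln m$, and use (14) and Lemma 3. Uniformly in $\eta\in(0,1]$,
$$\sum_{s\ge1}\mathsf p(G_s)\ge\eta\,(c_0-o(1))\ln m.\tag{17}$$

*Applying Lemma 6.* Fix $\epsilon>0$, and set $\eta=(1+\epsilon)(q^{-1}-1)/(c_0\ln m)$ and $P=m^4$. Let $Y$ be the space of polynomial functions of degree at most $k$ on $\{0,1\}^m$, with the sup norm. Its dimension is at most $(m+1)^k$.

Let $F_0=1$, and let $F_s$ attain $\mathsf p(G_s)$ for $1\le s<P$. Put $\psi_{s,j}=F_s(\operatorname{dist}(\cdot,j))$, and extend periodically in $s$. Hamming distance from $j$ is an affine function, so $\psi_{s,j}$ lies in the unit ball of $Y$.

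Evaluate the function $\sum_s(G_s\psi_s)_i\in Y$ at the vertex $i$. By translation invariance and $G_0\mathbf 1=\mathbf 1$, its value is at least
$$1+\sum_{s\ge1}\mathsf p(G_s)-2\sum_{s\ge P}\sum_j|(G_s)_{ij}|.$$
The double sum is at most $2^{m/2}\sum_{s\ge P}4\eta^2(1-\eta\delta)^{s-1}=o(1)$. By (17), the value exceeds $1/q$ for large $m$. So (12) holds with $v=\mathbf 1$, and $\eta$ is unsafe in a space of dimension at most
$$d_m=m^4(m+1)^k+1,\qquad\text{where }2\ln\ln d_m\sim\ln m.$$
The same vectors work in $Y=\ell_\infty^{2^m}$. So $\eta$ is also unsafe in the sup norm of dimension
$$d'_m=m^42^m+1,\qquad\text{where }\ln\ln d'_m\sim\ln m.$$
Choose the largest $m$ with $2^m\le n$ and with $d_m\le d$ in case (a), or $d_m'\le d$ in case (b). Then $\ln m\sim\Lambda$. Since $1/c_0=\sqrt{\pi e/8}$, both cases follow.

### D.2 The Directed Ring: Case (c)

Let $M=\frac1nI+(1-\frac1n)\Pi$, where $\Pi$ is the cyclic shift. This matrix is normal and has $\delta>0$. Row $0$ of $e^{-tL}$ is the law of $\mathrm{Poi}(\nu)$ modulo $n$, with $\nu=(1-1/n)t$.

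Let $\ln n\le t\le n^2/\ln n$, and put $f(x)=\sum_{l\in\mathbb Z}f_\nu(x+l\,n)$. For large $n$ the summands have disjoint supports, so $|f|\le1$. The summands with $l\ne0$ affect $\nabla^2f(\mathrm{Poi}(\nu))$ only if $|\mathrm{Poi}(\nu)-\nu|\ge n/2$. This event has probability at most $4/\ln n$. By (15) and the central limit theorem, uniformly in $t$,
$$\sum_j(L^2e^{-tL})_{0j}f(j)=(1-1/n)^2\,\mathbb E\nabla^2f(\mathrm{Poi}(\nu))=\frac{\mathbb E\varphi''(Z)+o(1)}t.$$
The matrix $\mathcal G$ is circulant, so $g(\eta)$ is its row sum. Apply Lemma 3 with $\mathsf p(D)=\sum_j|D_{0j}|$, and use (14). This gives
$$g(\eta)\ge1+\eta\,(2c_0-o(1))\ln n.$$
By Theorem 1(ii), the step size $(1+\epsilon)(q^{-1}-1)/(2c_0\ln n)$ is unsafe for each $\epsilon>0$ and all large $n$. This completes the proof of Theorem 2. ∎
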